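# Beliefs as Equilibrium: A Short Proof of Nash Convergence in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2022) proves that two players in a discounted repeated game who approximately optimize, and who learn to predict their own path of play, eventually play close to an approximate Nash equilibrium. His proof obtains that equilibrium by truncating the game, taking a limit, modifying strategies off the path, and extending them back to the infinite horizon. I show that none of these steps is needed: the players' beliefs about each other already form the required equilibrium. The proof rests on one elementary inequality, uses no earlier result on learning or equilibrium, and says explicitly how accurate forecasts must be. *Journal of Economic Literature* Classification: C72; C73; D83.

Key Words: Repeated games; Bayesian learning; subjective equilibrium; Nash equilibrium; optimizing learnability.

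## 1 Introduction

A player in a repeated game sees only one path of play. However well he comes to forecast it, he may remain wrong about what his opponent would do elsewhere, and so accurate forecasts do not make the players' strategies an equilibrium. Kalai and Lehrer (1993a, 1993b) show that the *play* of optimizing, accurate forecasters nonetheless resembles that of an approximate equilibrium. Nachbar (1997, 2005) finds a conflict between optimization and prediction when every member of a rich strategy set must be learnable. Norman (2022) responds with "optimizing learnability", which asks for prediction only of the play that optimizing players generate, and his Theorem 1 shows that this suffices for approximate Nash convergence.

The difficulty in that theorem lies in finding the equilibrium. Following Kalai and Lehrer (1993b), Norman truncates the game and argues by contradiction, using compactness to reach a limit in which forecasts are exact. He converts the limit into an approximate equilibrium with a version of Fudenberg and Levine's (1993) Theorem 4, and then extends this to the infinite game (his Lemmas 5–7). Kang's (2026) recent variant for posterior-sampling agents likewise proceeds by converting a weak subjective equilibrium into a nearby approximate Nash equilibrium.

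In this paper, I prove Norman's theorem by writing the equilibrium down. Assign to each player the strategy that his opponent believes him to be using. I show that the distance between the play of this pair and true play is at most the sum of the two forecast errors. Its incentive constraints then follow from the players' own.

Both ingredients have antecedents. Reading a two-player equilibrium as a pair of conjectures is familiar from Aumann and Brandenburger (1995). When forecasts are exact, the argument below is essentially the known outcome equivalence of subjective, or suitable self-confirming, equilibrium with Nash equilibrium (Kalai and Lehrer 1993b; Fudenberg and Levine 1993). The product identity that I use for inexact forecasts is the one behind the "cut-and-paste" lemma of communication complexity (Bar-Yossef et al. 2004). That lemma concerns Hellinger distance; Lemma 1 below is a total-variation relative, for which I claim no priority. The contribution is to combine the two ideas, so that the approximate case no longer has to be reduced to the exact one.

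After an informal discussion, Section 2 sets out the model, Section 3 states the theorem, and Section 4 concludes. The Appendix contains the whole proof.

**Informal Motivation** Consider the prisoner's dilemma in Figure 1, with both discount factors equal to $1/2$. Suppose that each player cooperates unconditionally, but believes that his opponent follows the grim trigger strategy. Each then forecasts play perfectly, and optimizes along it. The true strategies are not an equilibrium, since unconditional cooperation invites defection. But the two believed strategies are an equilibrium, and they generate the true path.

| | C | D |
|---|---|---|
| **C** | 3/4, 3/4 | 0, 1 |
| **D** | 1, 0 | 1/4, 1/4 |

Figure 1: a prisoner's dilemma

To see why this is general, start from the true strategies. If player 1 forecasts well, then replacing player 2's strategy by the believed one hardly changes play. If player 2 forecasts well, the same is true of replacing player 1's. Because the players randomize independently, making both replacements hardly changes play either. In the resulting pair, each player faces *exactly* the strategy against which he was optimizing, and earns nearly what he expected. He therefore has little to gain by deviating.

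## 2 The Model

The setting is Norman's (2022). Players $i=1,2$ have finite action sets $\Sigma_i$, stage payoffs $u_i:\Sigma\to[0,1]$ on $\Sigma\equiv\Sigma_1\times\Sigma_2$, and discount factors $\lambda_i\in(0,1)$. Actions are publicly observed. Write $H_t\equiv\Sigma^t$ and $H\equiv\bigcup_{t\ge0}H_t$ for the sets of histories, and $z(n)$ for the first $n$ entries of a path $z=(z^1,z^2,\ldots)\in\Sigma^\infty$.

A *strategy* is a map $g_i:H\to\Delta(\Sigma_i)$, and its continuation after $h$ is $g_i|_h(h')\equiv g_i(hh')$. A strategy vector $g=(g_1,g_2)$ determines a probability measure $\mu_g$ on paths. The probability that play begins with $h=(a^1,\ldots,a^t)$ is

$$
\mu_g(h)=w(g_1,h)\,w(g_2,h),\qquad w(g_i,h)\equiv\prod_{k=1}^{t}g_i(a^1,\ldots,a^{k-1})(a_i^k). \tag{1}
$$

Player $i$'s payoff is[^1]

$$
U_i(g)\equiv(1-\lambda_i)\sum_{t=1}^{\infty}\lambda_i^{t}\int u_i(z^t)\,d\mu_g .
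$$

Call $g_i$ an *$\varepsilon$-best response* to $g_{-i}$ if $U_i(g_i',g_{-i})\le U_i(g)+\varepsilon$ for every strategy $g_i'$. If this holds for both players, $g$ is an *$\varepsilon$-Nash equilibrium*.

With $x^+\equiv\max\{x,0\}$, the total variation distance between the first $t$ periods of play under $g$ and $g'$ is

$$
d_t(g,g')\equiv\max_{A\subseteq H_t}\Big|\sum_{h\in A}\big(\mu_g(h)-\mu_{g'}(h)\big)\Big|=\sum_{h\in H_t}\big(\mu_g(h)-\mu_{g'}(h)\big)^+ . \tag{2}
$$

The equality holds because the differences sum to zero over $H_t$. Sandroni's (1998) distance is $d\equiv\sum_{t\ge1}2^{-t}d_t$, which is symmetric and obeys the triangle inequality. We say that $g$ *plays weakly $\varepsilon$-like* $g'$ when $d(g,g')\le\varepsilon$.

Let $f=(f_1,f_2)$ be the strategies actually used. Player $i$'s belief $\pi^i$ about his opponent enters the model through an equivalent behavior strategy $f^i_{-i}$. He knows his own strategy, so the *belief-equivalent strategy vectors* are $f^1=(f_1,f^1_2)$ and $f^2=(f^2_1,f_2)$. The theorem's hypotheses are as follows.[^2]

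**Definition 1 (Nachbar 2005; Norman 2022)** *The vector $f$ is* $\xi$-consistent *if, for each $i$, there is a set of paths of $\mu_{f^i}$-measure one such that $f_i|_{z(n)}$ is a $\xi$-best response to $f^i_{-i}|_{z(n)}$ for every $z$ in the set and every $n$.*

**Definition 2 (Norman 2022)** *A $\xi$-consistent vector $f$ satisfies* optimizing learnability *if, for each $i$:*

*i. every history $h$ with $\mu_f(h)>0$ has $\mu_{f^i}(h)>0$; and*

*ii. for every $\eta>0$ and $\mu_f$-almost every $z$, we have $d(f|_{z(n)},f^i|_{z(n)})\le\eta$ for all sufficiently large $n$.*

## 3 Beliefs as Equilibrium

Norman says that $f,f^1,f^2$ *play eventually weakly $\varepsilon$-like an $\varepsilon$-Nash equilibrium* if, for $\mu_f$-almost every $z$ and all sufficiently large $n$, each of $f|_{z(n)}$, $f^1|_{z(n)}$ and $f^2|_{z(n)}$ plays weakly $\varepsilon$-like such an equilibrium. Define the *belief pair*

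$$
b=(b_1,b_2)\equiv(f^2_1,f^1_2),\qquad\text{so that}\qquad f^1=(f_1,b_2),\quad f^2=(b_1,f_2).
$$

The first assertion below is Norman's Theorem 1, and the second identifies the equilibrium.

**Theorem 1** *Let $\varepsilon>0$, and suppose that $f$ is $\varepsilon/2$-consistent and satisfies optimizing learnability. Then $f,f^1,f^2$ play eventually weakly $\varepsilon$-like an $\varepsilon$-Nash equilibrium. Moreover, for all three vectors, the equilibrium after $z(n)$ may be taken to be $b|_{z(n)}$.*

The proof is in the Appendix.

The argument works at one history at a time, and so gives more than a limit statement. Let $\lambda\equiv\max\{\lambda_1,\lambda_2\}$. Suppose that after some history $h$ both players are $\xi$-best responding to their beliefs, with forecast errors $d(f|_h,f^i|_h)\le\eta$. The same calculation shows that $b|_h$ plays weakly $2\eta$-like $f|_h$, and that it is a $(\xi+3\cdot2^l\eta+\lambda^l)$-Nash equilibrium for every integer $l\ge1$. For fixed discount factors, the forecast accuracy needed in Theorem 1 is thus polynomial in $\varepsilon$, and independent of the number of actions.

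## 4 Conclusion

Under consistency and optimizing learnability, the players' beliefs about each other eventually constitute the approximate equilibrium that their play resembles. This proves Norman's theorem with its original hypotheses and constants. Like that theorem, the argument is for two players. With more, two players may disagree about a third, so there is no single belief vector to use, and I make no claim to simplify Kalai and Lehrer's many-player results.

## Appendix

## A Proof of Theorem 1

The one preliminary step bounds the effect of replacing both strategies by the effects of replacing each alone.

**Lemma 1** *For any strategy vectors $g$ and $c$,*

$$
d(g,c)\le d\big(g,(g_1,c_2)\big)+d\big(g,(c_1,g_2)\big).
$$

**Proof.** Fix $h\in H_t$, and let $p,q,r,s$ be its probabilities under $g$, $c$, $(g_1,c_2)$ and $(c_1,g_2)$ respectively. By (1), $pq=rs$. Put $x=(p-r)^+$ and $y=(p-s)^+$. Then $r\ge p-x\ge0$ and $s\ge p-y\ge0$, so

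$$
pq=rs\ge(p-x)(p-y)\ge p\,(p-x-y).
$$

Hence $(p-q)^+\le x+y$, on dividing by $p$ if $p>0$, and trivially if $p=0$. Sum over $h\in H_t$ using (2), and then over $t$ with weights $2^{-t}$. ■

**Proof of Theorem 1.** Choose an integer $l\ge1$ with $\lambda_1^l,\lambda_2^l\le\varepsilon/4$, and set $\eta=2^{-l}\varepsilon/12$. Since $u_i\in[0,1]$, it follows from (2) that expected period-$t$ payoffs under any two vectors $g,g'$ differ by at most $d_t(g,g')\le\min\{2^td(g,g'),1\}$. Using the first bound for $t\le l$ and the second for $t>l$ gives

$$
|U_i(g)-U_i(g')|\le 2^l\,d(g,g')+\lambda_i^l . \tag{3}
$$

For $\mu_f$-almost every $z$ and all sufficiently large $n$, the history $h=z(n)$ satisfies

$$
\mu_f(h)>0\qquad\text{and}\qquad d(f|_h,f^i|_h)\le\eta,\quad i=1,2.
$$

The first property holds because $H$ is countable, and the second by Definition 2(ii). Fix such an $h$. Lemma 1 with $g=f|_h$ and $c=b|_h$, followed by the triangle inequality, yields

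$$
d(f|_h,b|_h)\le2\eta\qquad\text{and}\qquad d(f^i|_h,b|_h)\le3\eta,\quad i=1,2. \tag{4}
$$

As $3\eta\le\varepsilon$, each of $f|_h$, $f^1|_h$ and $f^2|_h$ plays weakly $\varepsilon$-like $b|_h$.

By Definition 2(i), $\mu_{f^i}(h)>0$, so some path in the full-measure set of Definition 1 begins with $h$. Thus $f_i|_h$ is an $\varepsilon/2$-best response to $f^i_{-i}|_h=b_{-i}|_h$. Together with (3) and (4), this shows that for each player $i$ and every strategy $g_i$,

$$
U_i(g_i,b_{-i}|_h)\le U_i(f^i|_h)+\frac{\varepsilon}{2}\le U_i(b|_h)+3\cdot2^l\eta+\lambda_i^l+\frac{\varepsilon}{2}\le U_i(b|_h)+\varepsilon .
$$

So $b|_h$ is an $\varepsilon$-Nash equilibrium. ■

[^1]: This is Norman's normalization. The proof is unchanged with weights $(1-\lambda_i)\lambda_i^{t-1}$.

[^2]: Norman phrases both properties for a set of strategy vectors with an approximately best-responding element $f$. His theorem concerns that element alone, so I state them for $f$.
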